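# The price of data dependence in kernel approximation: optimal tradeoffs between features, bits, and evaluation cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature maps are cheap to store and evaluate, but with $J$ features their squared Frobenius error is of order $1/J$. The Nyström method adapts to the data and is far more accurate, at a cost of $Jp+J^2$ per evaluation in dimension $p$. We determine the optimal tradeoff between these extremes. If the kernel eigenvalues decay like $i^{-\alpha}$, the best possible error of a map with $J$ features that depends on the data through $B$ bits is, in high dimension and up to constants,
$$J^{1-2\alpha}+\frac{B^{1-\alpha}}{J}\,\log^\alpha\!\big(2+\min\{B,J^2/B\}\big).$$
The upper bound holds for every bounded kernel. The lower bound holds for the Gaussian, Laplace and Matérn kernels against arbitrary nonlinear maps. For the Gaussian kernel on a ball, we attain the tradeoff up to logarithms with evaluation cost $\tilde O(p+B)$, which is optimal among all circuits. In particular, Nyström accuracy takes $\Theta(J^2)$ bits and a circuit of size $\tilde\Theta(J^2)$, plus the near-linear cost of processing the input. It can be reached by selecting from $J_+$ Gaussian random features if and only if $J=O(\log J_+)$.

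## 1 Introduction

Kernel methods fit flexible nonparametric models, but on $N$ observations they manipulate an $N\times N$ matrix. The usual remedy is a feature map $z:\mathbb R^p\to\mathbb R^J$ with $z(x)^Tz(y)\approx k(x,y)$. Two constructions dominate. Random Fourier features [15] ignore the data, and structured versions run in time nearly linear in $p+J$ [9, 10]. Their error decays only at the Monte Carlo rate. The Nyström method [20, 11] builds the map from datapoints and nearly attains the rate of the best rank-$J$ approximation. It stores $Jp+J^2$ numbers and uses all of them in every evaluation.

Agrawal, Campbell, Huggins and Broderick [1] asked whether one method can have the advantages of both. They proposed to draw a pool of $J_+$ random features and let the data select and reweight $O(\log J_+)$ of them. Their proposal raises a more basic question: *how much must a feature map know about the data to reach a given accuracy, and what does it cost to use that knowledge?* An answer has to cover every map, since a good map need not be built from Fourier features or landmarks. It could use hashing or a trained network. The Eckart–Young theorem does cover every map, but it does not distinguish cheap maps from expensive ones.

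We answer this question under the standard assumption of polynomial eigenvalue decay. The guiding idea is that random features leave a small error in every entry of the kernel's eigenexpansion, and that each bit of data dependence repairs about one entry. We construct maps that achieve this exchange rate, first per bit and then per arithmetic operation. An information-theoretic argument shows that no map does better. Thus a map as fast as structured random features can improve the error from $J^{-1}$ to $J^{-\alpha}$, while the Nyström rate $J^{1-2\alpha}$ requires a quadratic budget.

## 2 Preliminaries and related work

Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map into a separable Hilbert space and $k(x,x)\le1$. For a data distribution $\mu$, define
$$\operatorname{err}_\mu(z)=\iint\big(k(x,y)-z(x)^Tz(y)\big)^2\,d\mu(x)\,d\mu(y).$$
When $\mu$ is the empirical distribution of $N$ points, this is the criterion $N^{-2}\|K-ZZ^T\|_F^2$ of [1].

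Let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of $\mathbb E_\mu\,\phi\phi^T$, or equivalently of $K/N$. We fix $\alpha>1$ and consider the class
$$\mathcal P_\alpha=\{\mu:\lambda_i(\mu)\le i^{-\alpha}\text{ for all }i\}.$$
The best rank-$J$ approximation has error $O(J^{1-2\alpha})$ on this class. We call this the *Nyström rate*, since leverage-score Nyström sampling attains it up to logarithms [11].

Constants $c,C>0$ depend only on $\alpha$ and on the kernel's profile, such as its bandwidth. They never depend on $N$ or $p$. For matrices, $\|\cdot\|$ is the operator norm.

**Table 1.** Guarantees on $\mathcal P_\alpha$ for the Gaussian kernel on the unit ball, with $J$ features. Logarithmic factors are omitted.

| Method | Evaluation cost | Error |
|---|---|---|
| Random Fourier features [15] | $Jp$ | $J^{-1}$ |
| Fastfood [9, 10] | $p+J$ | $J^{-1}$ |
| Nyström [11] | $Jp+J^2$ | $J^{1-2\alpha}$ |
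| Algorithm 1, $T=J$ | $p+J$ | $J^{-\alpha}$ |
| Algorithm 1, $J\le T\le J^2$ | $p+T$ | $T^{1-\alpha}/J$ |
| Algorithm 1, $T=J^2$ | $p+J^2$ | $J^{1-2\alpha}$ |

The bound $J=O(\log J_+)$ in [1] involves a contraction factor defined through the convex hull of the features evaluated on the data. It therefore gives no rate that is uniform over datasets. Other work learns structured frequencies or landmarks to speed up evaluation [22, 16]. Zhang et al. [23] observed experimentally that the ranking of Nyström and random features can reverse when memory, rather than feature count, is held fixed. Fast kernel sketches [2, 21] give spectral approximations. We use them as a building block, but their Frobenius guarantees remain at the Monte Carlo rate.

Existing lower bounds address different resources. The bound in [10] concerns maps that must serve every pair of inputs. Larsen and Nelson [8] bound the embedding dimension. Alon and Klartag [4] count the bits needed to recover inner products *without* access to the points. Our maps see the points, so the obstruction comes only from limiting features and bits together. The closest analogy is the program size of perfect hash functions [7].

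## 3 Optimal data-dependent feature maps

In this section we derive a fast data-dependent map and then state results showing that it cannot be substantially improved.

### 3.1 Algorithm derivation

Write $\phi$ in the eigenbasis of $\mathbb E_\mu\,\phi\phi^T$, and let $\Lambda=\operatorname{diag}(a^{-\alpha})_{a\ge1}$. If $k(x,y)-z(x)^Tz(y)=\phi(x)^TE\,\phi(y)$ and $\mu\in\mathcal P_\alpha$, then
$$\operatorname{err}_\mu(z)\le\|E\|_\Lambda^2:=\|\Lambda^{1/2}E\Lambda^{1/2}\|_F^2=\sum_{a,b}(ab)^{-\alpha}E_{ab}^2.\tag{1}$$
Random features make each $E_{ab}$ about $J^{-1/2}$. Up to logarithms, $T$ entries lie under the hyperbola $ab\le T$, and all other entries together contribute $T^{1-\alpha}/J$. We would like to cancel those $T$ entries at a cost of about one operation each.

Take $k(x,y)=e^{-\gamma\|x-y\|^2}$ on the unit ball, with $\phi$ replaced by a finite Taylor truncation. Split the eigencoordinates into consecutive groups of size $d$. We call $\Pi$ a *$(d,\theta)$-sketch* if every resulting block of $\Pi^T\Pi-I$ has norm at most $\theta$. Lemma D.1 provides data-independent sketches with at most $\ell d/\theta^2$ rows, where $\ell=C\log^C(2pT)$, for which $\Pi\phi(x)$ can be computed in near-linear time.

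There are two obstacles. First, appending features adds a positive semidefinite term, whereas the error of a sketch has both signs. We therefore shrink the sketch slightly. The leading block of the residual becomes positive definite, and $s\approx\sqrt T$ steps of Cholesky elimination cancel its first $s$ rows and columns.

Second, the resulting $s$ features are expensive to evaluate exactly. We approximate the $a$th one by a linear function of a separate sketch with about $T/a$ rows. These sizes follow the hyperbola and sum to $\tilde O(T)$. Throughout, $\tilde O$ hides powers of $\log(2pT)$.

> **Algorithm 1** (Corrected random features)
>
> **Input:** distribution $\mu$, feature count $J\ge32\ell$, budget $T\ge J$.
>
> 1. Let $s$ be the largest power of two at most $\min\{\sqrt T,J/(32\ell)\}$. Set $\theta=\sqrt{2\ell s/J}$.
> 2. Draw an $(s,\theta)$-sketch $\Pi$ and set $R=I-(1-2\theta)\Pi^T\Pi$.
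> 3. Factor the leading $s\times s$ block as $R_{11}=U^TU$, with $U$ upper triangular. Set $F=(U,\;U^{-T}R_{12})$.
> 4. For $t=1,2,4,\dots,s$, let $F_t$ consist of the rows of $F$ with index in $[t,2t)$. Put $b=s^2/t$ and draw a $(b,\frac12)$-sketch $\Pi_b$. Split $G=\Pi_b^T\Pi_b$ after coordinate $b$, and set
> $$Q_b=\begin{pmatrix}I&G_{11}^{-1}G_{12}\\0&0\end{pmatrix}.$$
> 5. **Return** $z(x)=\big(\sqrt{1-2\theta}\;\Pi\phi(x),\ (F_tQ_{s^2/t}\,\phi(x))_t\big)$.

The vector $Q_b\phi(x)$ is a linear function of $\Pi_b\phi(x)$, so the high-dimensional vector $\phi(x)$ is never formed.

### 3.2 Theoretical results

A *$(J,B)$-scheme* is a random list of at most $2^B$ measurable maps into $\mathbb R^J$, drawn without seeing the data. It *attains error $\epsilon$* if, for every $\mu\in\mathcal P_\alpha$, the list contains a map with $\operatorname{err}_\mu\le\epsilon$ with probability at least $3/4$. Let $\mathcal E(J,B)$ be the infimum of the attainable errors.

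This model includes every method whose trained parameters fit in $B$ bits. Randomness, training time and evaluation time are free. For $J,B\ge1$, define
$$\Phi(J,B)=J^{1-2\alpha}+\frac{B^{1-\alpha}}J\,\log^\alpha\!\big(2+\min\{B,J^2/B\}\big).$$

**Assumption 3.1.** The input space contains the unit sphere of $\mathbb R^p$, and $k(x,y)=f(x^Ty)$ on that sphere. Moreover $f(0)<f(1)=1$, and $f$ is continuously differentiable near $0$ with $f'(0)\ne0$.

The Gaussian, Euclidean Laplace and Matérn kernels satisfy this assumption at every fixed bandwidth.

**Theorem 3.2 (features and bits).**

(a) For every kernel, $\mathcal E(J,B)\le C\,\Phi(J,B)$.

(b) Under Assumption 3.1, if $p\ge CJ$, then $\mathcal E(J,B)\ge c\,\Phi(J,B)$.

So the Nyström rate takes $\Theta(J^2)$ bits, however large $p$ and $N$ are. The distributions in (b) can be taken to be finite datasets with repeated points. The scheme behind (a) uses exhaustive search. Algorithm 1 gives up logarithmic factors in exchange for efficiency.

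**Theorem 3.3 (evaluation cost).** Let $k$ be the Gaussian kernel on the unit ball of $\mathbb R^p$, and let $T\ge J$.

(a) For every $\mu\in\mathcal P_\alpha$, with probability at least $0.9$, Algorithm 1 returns at most $J$ features with error $\tilde O(\Phi(J,T))$. The map is computed by a Boolean circuit of size $\tilde O(p+T)$. For a dataset of size $N$, it can be constructed in $\operatorname{poly}(N,p,T)$ time.

(b) If $T\ge p\ge CJ$, there is a $\mu\in\mathcal P_\alpha$ on which every map into $\mathbb R^J$ computed by a Boolean circuit of size $T$ has error at least $c\,\Phi(J,T\log T)$.

Here a circuit of size $T$ has $T$ gates of fan-in two, may read the first $T$ binary digits of each input coordinate, and writes its outputs in binary. Its size accounts for both operations and stored parameters. When $J<32\ell$, part (a) refers to the zero map.

We now return to the architecture of [1]. A *compression* of a pool $g_1,\dots,g_{J_+}$ is a map $(\sqrt{w_j}\,g_j)_j$ with $w\ge0$ and $\|w\|_0\le J$. A *Gaussian feature* is a sample path of the centered Gaussian process with covariance $k$. A *Fourier feature* is $\sqrt2\cos(\omega^Tx+b)$, with a uniform phase $b$ and any data-independent frequency law.

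**Theorem 3.4 (exponential compression).** Let $J_+\ge\max\{2,J\}$.

(a) For every kernel and every $\mu\in\mathcal P_\alpha$, a pool of $J_+\ge e^{CJ}$ independent Gaussian features has, with probability at least $0.9$, a compression with error at most $CJ^{1-2\alpha}$.

(b) Let Assumption 3.1 hold and $p\ge CJ$. Suppose that, for every $\mu\in\mathcal P_\alpha$, a pool of Gaussian or Fourier features has a compression with error at most $\epsilon$ with probability at least $0.9$. Then $\epsilon\ge c\,\Phi(J,J\log J_+)$.

By (b), error $AJ^{1-2\alpha}$ forces $\log J_+\ge c_AJ$. The relation $J=O(\log J_+)$ proposed in [1] is therefore exactly the condition under which compressing Gaussian features reaches the Nyström rate.

Finally, a lower bound at the Nyström rate persists when $p$ is much smaller than $J$.

**Theorem 3.5 (lower dimensions).** Let $k$ be the Gaussian kernel on $\mathbb R^p$ and let $A\ge1$. There are constants $c_A,C_A>0$ such that, for $J,p\ge C_A$, every $(J,B)$-scheme attaining error $AJ^{1-2\alpha}$ has $B\ge c_AJ\min\{J,p\}$.

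For $p\le J$, this is the order of the number of coordinates in $J$ Nyström landmarks.

## 4 Conclusion

We have determined how the accuracy of a high-dimensional feature map depends jointly on its number of features and its knowledge of the data. For the Gaussian kernel on a ball, a corrected random sketch attains this accuracy with nearly the smallest possible circuit.

Our results concern Frobenius error under polynomial eigenvalue decay, and several questions remain open. We do not know the full tradeoff when $p\ll J$. Theorem 3.4(a) is proved for Gaussian features but not for Fourier features. We have also not optimized the training time of Algorithm 1 or tested it empirically.

---

## A Proof of Theorem 3.2(b)

For $1\le B\le J^2$, here and in Appendix B, put
$$r=\lceil B/J\rceil,\qquad L=\log(2+B/r^2).\tag{2}$$
Then $B/r^2\ge1/4$, and $B/r^2$ is within a factor $4$ of $\min\{B,J^2/B\}$.

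The hard distributions consist of random atoms with decaying masses. We first check that they belong to the class.

**Lemma A.1.** There is $c_1>0$ with the following property. If $\mu$ consists of one atom of arbitrary mass, called the *anchor*, and further atoms with masses $m_j\le c_1j^{-\alpha}$, then $\mu\in\mathcal P_\alpha$.

*Proof.* Always $\lambda_1\le1$. For $i\ge2$, remove the anchor and the first $\lfloor i/2\rfloor-1$ other atoms. This subtracts an operator of rank at most $i/2$. What remains is positive semidefinite with trace at most $Cc_1i^{1-\alpha}$. By Weyl's inequality, $\lambda_i\le Cc_1i^{1-\alpha}/(i/2)$. ∎

Let $D=4n$, and let $\mathsf U$ be the uniform law on $S^{D-1}$. Say that a pair $(x,y)$ is *in range* if $|x^Ty|\le4/\sqrt D$. By Chebyshev's inequality, independent uniform points are out of range with probability at most $1/16$. A number $v$ *fits* $(x,y)$ if the pair is in range and $|v-k(x,y)|\le\delta/\sqrt D$.

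The next lemma says that a low-rank matrix cannot fit many entries of a random kernel matrix, whatever it does on the other entries. Counting low-rank matrices by sign patterns goes back to [3].

**Lemma A.2.** There are $\delta,\eta,c>0$ such that the following holds for $n\ge C$. Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently from $\mathsf U$. Let $\mathcal F$ be the event that some $n\times n$ matrix $A$ of rank at most $\eta n$ has $A_{ij}$ fitting $(x_i,y_j)$ for at least $n^2/4$ pairs. Then $\mathbb P(\mathcal F)\le e^{-cn^2}$.

*Proof.* Call $i$ *weak* if $x_i$ is within distance $1/2$ of the span of its predecessors. That span has dimension less than $D/4$. By concentration on the sphere, $i$ is weak with conditional probability at most $e^{-cD}$. Hence more than $n/8$ indices are weak with probability at most $2^ne^{-cDn/8}$. Fix $x_1,\dots,x_n$ with at most $n/8$ weak indices.

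Any $m\le n$ orthonormal coordinates of $y\sim\mathsf U$ have joint density at most
$$\frac{\Gamma(D/2)}{\pi^{m/2}\,\Gamma((D-m)/2)}\le\Big(\frac D{2\pi}\Big)^{m/2}.$$
Any $m$ vectors $x_i$ with non-weak indices span a parallelepiped of volume at least $2^{-m}$. Their inner products with $y$ therefore have joint density at most $D^{m/2}$.

For $\delta\le1$, all fitting values lie in an interval of length $C/\sqrt D$ around $f(0)$. Divide it into $h\le C/\delta$ cells of length at most $\delta/\sqrt D$. The *pattern* of $A$ records the position of every entry relative to every cell endpoint.

Write $A$ as a product of two factors with $v=2n\lfloor\eta n\rfloor$ entries in total. Its pattern is then a sign pattern of $(h+1)n^2$ quadratic polynomials in $v$ variables. Warren's theorem [19, 13] states that $m\ge v$ quadratics in $v$ variables have at most $(Cm/v)^v$ patterns in $\{-,0,+\}^m$. The number of patterns is thus at most $(Ch/\eta)^{2\eta n^2}$. This is at most $e^{n^2}$ once $\eta$ is small enough in terms of $\delta$.

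On $\mathcal F$, at least $n^2/8$ fitted entries lie in non-weak rows. Fix a pattern and a set $S$ of at least $n^2/8$ positions in those rows. For large $D$, we have $|f'|\ge|f'(0)|/2$ on $[-4/\sqrt D,4/\sqrt D]$. Fitting at $(i,j)\in S$ therefore confines $x_i^Ty_j$ to a prescribed interval of length $C\delta/\sqrt D$. By the density bound and the independence of the $y_j$, all these constraints hold with probability at most $(C\delta)^{|S|}$.

A union bound gives $e^{n^2}2^{n^2}(C\delta)^{n^2/8}$, which is at most $e^{-n^2}$ for small $\delta$. We choose $\delta$ first and $\eta$ second. ∎

**Lemma A.3.** Let $z$ be a fixed map into $\mathbb R^J$, with $J\le\eta n$ and $n\ge C$. Let $(x,y)$ have any joint law on $S^{D-1}\times S^{D-1}$, with marginals $P_1,P_2$. Then
$$\mathbb P\big(z(x)^Tz(y)\text{ fits }(x,y)\big)\le\frac14+\frac Cn\big(\mathrm{KL}(P_1\|\mathsf U)+\mathrm{KL}(P_2\|\mathsf U)+1\big)+\sqrt{I(x;y)/2}.$$

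*Proof.* By Pinsker's inequality, replacing the joint law by $P_1\otimes P_2$ changes the probability by at most the last term.

Draw $2n$ points from $Q=P_1^{\otimes n}\otimes P_2^{\otimes n}$. The matrix $(z(x_i)^Tz(y_j))$ has rank at most $J$. Its expected fraction of fitted entries is therefore at most $1/4+Q(\mathcal F)$, and this expectation is the probability of fitting under $P_1\otimes P_2$. The data-processing inequality gives
$$Q(\mathcal F)\le\frac{\mathrm{KL}(Q\|\mathsf U^{\otimes2n})+\log2}{\log(1/\mathsf U^{\otimes 2n}(\mathcal F))}.$$
Now use Lemma A.2 and the additivity of KL divergence. ∎

We now prove Theorem 3.2(b). Conditioning on other variables to make a typical pair nearly independent is the idea behind correlation rounding [14].

*Proof.* Let a scheme attain error $\epsilon$.

*The rank term.* Put mass $cJ^{-\alpha}$ on each of $2J+1$ orthonormal points, and the remaining mass on an anchor. This distribution is in $\mathcal P_\alpha$ by Lemma A.1. The kernel matrix of the orthonormal points has the eigenvalue $1-f(0)$ with multiplicity at least $2J$. By Eckart–Young, every map into $\mathbb R^J$ has error at least
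$$cJ^{1-2\alpha}.\tag{3}$$
This settles the case $B\ge J^2$, so assume $B\le J^2$.

*A random instance.* Let $n=C_0J$ for a large integer $C_0$, and suppose $p\ge4n$. Draw $X=(X_i)_{i\le n}$ and $Y=(Y_j)_{j\le n}$ independently from $\mathsf U^{\otimes n}$. Give each of $X_i$ and $Y_i$ the mass $\pi_i=c_0i^{-\alpha}$, and put the rest on a fixed anchor. For small $c_0$, Lemma A.1 applies. Rounding the masses down to powers of two would change only constants and make this an empirical distribution.

By averaging, we may fix a list for which the event $\mathcal S$, that its best map has error at most $\epsilon$, has probability at least $3/4$ over $(X,Y)$. Let $M$ be the index of the best map. Its entropy, in nats, is at most $B$.

*Three information budgets.* Put $W_{ij}=(M,X_{<i},Y_{<j})$ and
$$\kappa_i=I(X_i;M\mid X_{<i},Y),\qquad\kappa_j'=I(Y_j;M\mid Y_{<j},X),\qquad I_{ij}=I(X_i;Y_j\mid W_{ij}).$$
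The chain rule and the independence of $X$ and $Y$ give
$$\sum_i\kappa_i\le B,\qquad\sum_j\kappa'_j\le B,\qquad\sum_{i,j}I_{ij}=I(X;Y\mid M)\le I(X;M\mid Y)\le B.\tag{4}$$
Also $I(X_i;W_{ij})\le I(X_i;M,X_{<i},Y)=\kappa_i$, and likewise $I(Y_j;W_{ij})\le\kappa_j'$.

Given $W_{ij}$, the chosen map $z_M$ is fixed. Apply Lemma A.3 conditionally and then average, using Jensen's inequality for the square root:
$$\mathbb P\big(z_M(X_i)^Tz_M(Y_j)\text{ fits}\big)\le\frac14+\frac{C(\kappa_i+\kappa_j'+1)}n+\sqrt{I_{ij}/2}.\tag{5}$$

Call row $i$ *light* if $\kappa_i\le J$, and column $j$ light if $\kappa_j'\le J$. Call a pair light if its row and column are light and $I_{ij}\le1/32$. For large $C_0$, the bound (5) is at most $1/2$ on light pairs. So, with probability at least $\frac34-\frac1{16}-\frac12=\frac3{16}$, the event $\mathcal S$ occurs and a given light pair is in range but not fitted. Hence
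$$\epsilon\ge\mathbb E\big[\operatorname{err}_\mu(z_M)\mathbf 1_{\mathcal S}\big]\ge\frac{3\delta^2}{16D}\sum_{(i,j)\text{ light}}\pi_i\pi_j.\tag{6}$$

*Counting light pairs.* By (4), at most $r$ rows and $r$ columns are not light, and at most $32B$ pairs have $I_{ij}>1/32$.

Put $V=C_1B/L$, where $C_1$ is a large absolute constant. Since $B/r^2\ge1/4$, we can ensure that $\log(V/2r^2)\ge L/2$. The number of integer pairs $a,b\ge r$ with $ab\le V$ is at least
$$\sum_{r\le a\le V/(2r)}\frac V{2a}\ge\frac V2\log\frac V{2r^2}\ge\frac{C_1B}4\ge64B.$$
All these pairs have $a,b\le V/r\le2C_1J\le n/2$, provided $C_0\ge4C_1$.

Associate with $(a,b)$ the $a$th light row and the $b$th light column. Their indices are at most $a+r\le2a$ and $b+r\le2b$. At least $32B$ of the resulting pairs are light, and each has $\pi_i\pi_j\ge c_0^2(4V)^{-\alpha}$. Thus (6) yields
$$\epsilon\ge cBV^{-\alpha}/J\ge c'B^{1-\alpha}L^\alpha/J.$$
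Together with (3), this proves the claim. ∎

## B Proofs of Theorems 3.2(a) and 3.4

In $L^2(\mu)$, a Gaussian feature has the expansion $\sum_a\sqrt{\lambda_a(\mu)}\,h_a\psi_a$. Here the $\psi_a$ are orthonormal eigenfunctions and the $h_a$ are independent standard normals. If the rank is finite, pad $h$ with further independent normals. We identify the feature with its coefficient sequence $h$.

As in (1), features $h^{(i)}$ with weights $w_i$ have error at most $\|\sum_iw_ih^{(i)}h^{(i)T}-I\|_\Lambda^2$. We construct laws under which this error is small and whose densities are not too large. Unless stated otherwise, densities are relative to the standard Gaussian law.

The first lemma allocates accuracy by reverse water-filling [6].

**Lemma B.1.** Let $\bar\lambda_a>0$ be nonincreasing and summable, and let $\tau>0$. Call $(a,b)$ *active* if $\bar\lambda_a\bar\lambda_b>\tau$. Suppose $J\ge64$, and suppose the number $s$ of active diagonal pairs is at most $J/4$. For a $J\times\infty$ standard Gaussian matrix $G$, there is an event $\mathcal A$ with
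$$\log\frac1{\mathbb P(\mathcal A)}\le C\sum_{\text{active}}\log\frac{e\bar\lambda_a\bar\lambda_b}\tau,\qquad\mathbb E\Big[\big\|\tfrac1JG^TG-I\big\|_{\bar\Lambda}^2\,\Big|\,\mathcal A\Big]\le\frac CJ\sum_{a,b}\min\{\bar\lambda_a\bar\lambda_b,\tau\}.$$

*Proof.* Put $\rho_{ab}^2=\min\{1,\tau/(\bar\lambda_a\bar\lambda_b)\}$. Every active pair with $a\le b$ has $a\le s$.

Apply Gram–Schmidt to the columns $G_1,\dots,G_s$, obtaining $q_1,\dots,q_s$. Let $R_{ab}=q_a^TG_b$ for $a\le\min\{b,s\}$. By the Bartlett decomposition these variables are independent, with $R_{ab}\sim N(0,1)$ for $a<b$ and $R_{bb}^2\sim\chi^2_{J-b+1}$. Define $\mathcal A$ by the constraints
$$|R_{ab}|\le\rho_{ab}\quad(a<b\text{ active}),\qquad\big|\|G_b\|^2-J\big|\le\sqrt J\rho_{bb}\quad(b\le s).$$

Each constraint of the first kind has probability at least $c\rho_{ab}$. Given these, $\sum_{a<b}R_{ab}^2\le b-1$ for $b\le s$. A constraint of the second kind then asks $R_{bb}^2$ to lie in an interval of length $2\sqrt J\rho_{bb}$ within distance $b+\sqrt J$ of its mean.

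By Stirling's formula, the Lebesgue density of $\chi_m^2$ at $m+u$ is at least $cm^{-1/2}e^{-Cu^2/m}$ for $|u|\le m/2$. The constraint therefore has conditional probability at least $c\rho_{bb}e^{-Cb}$. Since $\sum_{b\le s}b$ is at most the number of active pairs, the first bound follows.

Now condition on $\mathcal A$. There are four kinds of entries.

* For $a=b\le s$, we have $(\|G_a\|^2-J)^2\le J\rho_{aa}^2$.
* For $a\le s$ and $a<b$, we have $G_a^TG_b=\sum_{i\le a}R_{ia}R_{ib}$. The signs of the $R_{ib}$ remain independent and uniform, so cross terms vanish in expectation. If $(i,b)$ is active, then $|R_{ib}|\le\rho_{ib}\le\rho_{ab}$. Otherwise $R_{ib}$ is an unconstrained independent normal and $\rho_{ab}=1$. As $\|G_a\|^2\le2J$, we get $\mathbb E(G_a^TG_b)^2\le2J\rho_{ab}^2$.
* For $s<a<b$, the two columns are independent given the first $s$ columns. They are centered with covariance at most $I$, so $\mathbb E(G_a^TG_b)^2\le J$.
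* For $a=b>s$, let $d_b\le s$ count the active pairs $(i,b)$. Then $\|G_b\|^2-J$ has variance at most $CJ$ and mean at most $d_b$ in absolute value.

The means in the last case contribute $\sum_{b>s}\bar\lambda_b^2d_b^2/J^2\le(\tau/J)\sum_bd_b$, which is at most $\tau/J$ per active pair. Summing all contributions proves the second bound. ∎

The leading eigenfunctions are better served by dedicated features. For $u\ge1$, define $\sigma_b(u)=\min\{1,(b/u)^{\alpha/2}\}$. Then
$$b^{-\alpha}\sigma_b(u)^2=\max\{b,u\}^{-\alpha},\qquad\sum_bb^{-\alpha}\sigma_b(u)^2\le Cu^{1-\alpha},\qquad\prod_b\sigma_b(u)^{-1}\le e^{\alpha u/2}.\tag{7}$$

**Lemma B.2.** Let $1\le r\le J$ and $c_1,\dots,c_r\in[0,1]$. There are $n\le Cr$ fixed nonnegative weights and a law on $n$ features with the following properties. Any $m$ of the features have joint density at most $e^{CJm}$, and
$$\mathbb E\Big\|\sum_iw_ih^{(i)}h^{(i)T}-\sum_{a\le r}c_ae_ae_a^T\Big\|_\Lambda^2\le Cr^{1-\alpha}J^{-\alpha}.$$

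*Proof.* We use independent groups $a=1,\dots,r$ of sizes $n_a=\lceil(r/a)^{1-1/(2\alpha)}\rceil$. These sizes sum to at most $(1+2\alpha)r$. Each feature in group $a$ has the form $\sqrt J\,e_a+\xi^{(i)}$ and has weight $c_a/(Jn_a)$.

The noise is centered Gaussian and independent across coordinates $b$. Within coordinate $b$, its covariance over the group is
$$\sigma_b^2(I-P)+\tau_b^2P,\qquad P=\mathbf 1\mathbf 1^T/n_a,\quad\sigma_b=\sigma_b(2J),\quad\tau_b=\sigma_b(2Jn_a)\le\sigma_b.$$

*Density.* On $m$ members of the group, this covariance is at most $\sigma_b^2I$. Its determinant is
$$\sigma_b^{2m}\Big(1-\frac m{n_a}+\frac m{n_a}\frac{\tau_b^2}{\sigma_b^2}\Big)\ge\sigma_b^{2m}\tau_b^{2m/n_a},$$
by the weighted AM–GM inequality. So a coordinate $b\ne a$ has density at most $\sigma_b^{-m}\tau_b^{-m/n_a}$.

Coordinate $a$ has a mean $v$ with $\|v\|^2=mJ$, and covariance at most $I/2$. The mean costs an extra factor $\sup_g\exp(\|g\|^2/2-\|g-v\|^2)=e^{mJ}$. By (7), the product over all coordinates is at most $e^{(1+2\alpha)Jm}$. Multiplying over groups gives the density bound.

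*Error.* The error matrix is $X+X^T+\sum_aM_a$, where
$$X=\sum_a\frac{c_a}{\sqrt J}\,e_a\bar\xi_a^T,\qquad M_a=\frac{c_a}{Jn_a}\sum_{i\in\text{group }a}\xi^{(i)}\xi^{(i)T},$$
and $\bar\xi_a$ is the average noise in group $a$. Its $b$th coordinate has variance $\tau_b^2/n_a$. By (7),
$$\mathbb E\|X\|_\Lambda^2\le C\sum_{a\le r}(aJn_a)^{-\alpha}\le C(rJ)^{-\alpha}\sum_{a\le r}\sqrt{r/a}\le Cr^{1-\alpha}J^{-\alpha}.$$

The matrix $\sum_a\mathbb EM_a$ is diagonal with entries at most $\sigma_b^2$, so its squared $\Lambda$-norm is at most $CJ^{1-2\alpha}$. Convexity and Gaussian fourth moments give
$$\mathbb E\|M_a\|_\Lambda^2\le3J^{-2}\Big(\sum_bb^{-\alpha}\sigma_b^2\Big)^2\le CJ^{-2\alpha}.$$
By independence of the groups, $\mathbb E\|\sum_aM_a\|_\Lambda^2\le CJ^{1-2\alpha}\le Cr^{1-\alpha}J^{-\alpha}$. ∎

*Proof of Theorem 3.2(a).* For bounded $J$, the zero map suffices. For bounded $B$, a single map of $J$ equally weighted Gaussian features suffices, since its expected error is at most $C/J$. Multiplying $J$ or $B$ by a constant changes $\Phi$ by a bounded factor. We may therefore use $CJ$ features and $CB$ bits, and assume $J\ge64$ and $B\le J^2/64$.

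Take $r,L$ from (2) and put $V=B/L$. Apply Lemma B.1 with $\bar\lambda_a=\max\{a,r\}^{-\alpha}$ and $\tau=V^{-\alpha}$. Here $s\le\sqrt V\le J/4$.

The number of pairs with $\max\{a,r\}\max\{b,r\}\le v$ is at most $Cv\log(2+v/r^2)$. Summing over the dyadic scales $v=2^jV$, $j\in\mathbb Z$, bounds the two expressions in Lemma B.1 by
$$CVL=CB\qquad\text{and}\qquad CV^{1-\alpha}L/J=CB^{1-\alpha}L^\alpha/J.$$

Draw $G$ conditionally on $\mathcal A$, multiply column $a$ by $\sigma_a(r)$, and use the rows as features with weight $1/J$. By (7), their weighted sum of outer products approximates $\operatorname{diag}(\sigma_a(r)^2)$ with expected squared $\Lambda$-error at most $C\Phi$.

If $r=1$, this diagonal matrix is $I$ and the rescaling does nothing. If $r\ge2$, then $B\le rJ\le2B$, and the rescaling multiplies the density bound by at most $e^{\alpha rJ/2}$. In that case append, independently, the features of Lemma B.2 with $c_a=1-\sigma_a(r)^2$. They have density at most $e^{CB}$ and expected squared error at most $CB^{1-\alpha}/J$.

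We now have a law on $CJ$ features with density at most $e^{CB}$ and expected error at most $C\Phi$. The weights do not depend on $\mu$. By Markov's inequality and the density bound, ordinary Gaussian features with these weights have error at most $2C\Phi$ with probability at least $e^{-CB}/2$. A list of $\lceil5e^{CB}\rceil$ independent such maps contains a good one with probability at least $0.9$. ∎

*Proof of Theorem 3.4(a).* We use a second-moment argument, as in the analysis of sparse regression codes [18].

Apply Lemma B.2 with $r=J$ and all $c_a=1$. Since $\sum_{a>J}a^{-2\alpha}\le CJ^{1-2\alpha}$, the resulting $n\le CJ$ features have error at most $CJ^{1-2\alpha}$ with probability at least $1/2$. Condition on this event and let $\mathcal L$ be the resulting density. Its marginal on a set $A$ of features satisfies $\mathcal L_A\le2e^{\kappa|A|}$, where $\kappa=CJ$.

Split the pool into $n$ lists of size $m=\lceil40ne^\kappa\rceil$. Let $Y$ be the average of $\mathcal L$ over the $m^n$ ways of choosing one feature from each list. Then $\mathbb EY=1$. For two choices that agree exactly on $A$, the expected product of the densities is $\mathbb E\mathcal L_A^2\le2e^{\kappa|A|}$. Hence
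$$\operatorname{Var}Y\le2\sum_{A\ne\emptyset}(e^\kappa/m)^{|A|}\le2(e^{1/40}-1)<0.1.$$
Thus $Y>0$ with probability at least $0.9$, and then some choice has the required error. The pool has size $nm\le e^{CJ}$. Replacing $J$ by $\lfloor J/C\rfloor$ finishes the proof, with the zero map covering bounded $J$. ∎

*Proof of Theorem 3.4(b).* We may assume $\epsilon\le1$, and (3) gives $\epsilon\ge cJ^{1-2\alpha}$.

Both kinds of feature satisfy $\mathbb Eg(x)^2\le1$. At every point $x$ of the unit sphere they also satisfy $\mathbb P(|g(x)|\le u)\le Cu$. The distributions in Appendix A can all be supported on that sphere, and we restrict attention to such $\mu$.

If $\|g\|_{L^2(\mu)}\le u$, then $\mu(|g|\le2u)\ge3/4$. By Markov's inequality this has probability at most $Cu$. So, with probability at least $0.9$, every pool member satisfies
$$cJ_+^{-2}\le\|g_j\|_{L^2(\mu)}^2\le CJ_+.$$

A compression with error at most $1$ defines an operator of norm at most $2$. Its terms are positive semidefinite, so $w_j\|g_j\|_{L^2(\mu)}^2\le2$, and hence $w_j\le CJ_+^2$.

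Round each weight down to a multiple of $cJ_+^{-\alpha-2}$. For small $c$, this changes the square root of the error by at most $\sqrt\epsilon$. There are at most $(CJ_+^{\alpha+5})^J$ rounded compressions, and their list does not depend on $\mu$. With probability at least $0.8$, it contains a map with error at most $4\epsilon$. Appendix A now applies with $B=CJ\log J_+$. ∎

## C Proof of Theorem 3.5

We use many separated copies of the sphere, and amplify success on a small dataset to success on a larger one.

Let $t$ be a large integer depending on $A$. Let $n$ be the largest multiple of $t$ with $n\le\min\{J,p/4\}$, and let $g=\lceil20J/(\eta n)\rceil$, with $\delta,\eta$ from Lemma A.2. Then $J\le gn\le CJ$. Place $g$ translates of $S^{4n-1}$ very far apart in $\mathbb R^p$. The terms "in range" and "fits" refer to pairs on a common sphere, measured from its center.

Let $X$ consist of $n/t$ independent uniform points on each sphere, and let $Y$ be an independent copy. Give each point the mass $c(gn/t)^{-\alpha}$ and put the rest on an anchor. Lemma A.1 applies. Call $(X,Y)$ *good* for a map $z$ if both of the following hold:

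1. $\sum_{x\in X,y\in Y}(k(x,y)-z(x)^Tz(y))^2\le CAJt^{-2\alpha}$.
2. At most a quarter of the pairs in $X\times Y$ that share a sphere are out of range.

Error at most $AJ^{1-2\alpha}$ implies the first condition. The second fails with probability at most $1/4$, by Markov's inequality. Averaging over the scheme gives one fixed map $z$ for which $(X,Y)$ is good with probability $\beta\ge2^{-B-1}$.

Draw independent copies $X^1,\dots,X^t,Y^1,\dots,Y^t$. Let $\chi$ be the indicator of goodness. Two applications of Jensen's inequality show that all $t^2$ pairs $(X^i,Y^j)$ are good with probability
$$\mathbb E\Big(\mathbb E_Y\prod_i\chi(X^i,Y)\Big)^t\ge\Big(\mathbb E_Y\big(\mathbb E_X\chi(X,Y)\big)^t\Big)^t\ge\beta^{t^2}.\tag{8}$$

On this event, the $gn\times gn$ kernel matrix between $\bigcup_iX^i$ and $\bigcup_jY^j$ is within squared Frobenius distance $CAJt^{2-2\alpha}$ of a matrix of rank $J$. Choose $t$ large, and the spheres far enough apart, that its block-diagonal part is at squared distance less than $J(\delta/4)^2$ from rank $J$. The block-diagonal part then has fewer than $2J$ singular values above $\delta/4$.

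It follows that at most $2J/(\eta n)\le g/10$ blocks have more than $\eta n$ such singular values. In every other block, truncating the singular value decomposition gives a matrix of rank at most $\eta n$ with squared error at most $n\delta^2/16$. At most $n^2/4$ of its entries err by more than $\delta/\sqrt{4n}$.

By the second condition, at least half of the blocks have at most $n^2/2$ pairs out of range. So the event $\mathcal F$ of Lemma A.2 occurs in at least $0.4g$ blocks. The blocks are independent, so this has probability at most $2^ge^{-0.4cgn^2}$.

Comparing with (8) gives $(B+1)t^2\ge c'gn^2\ge c'Jn$. Finally, $n\ge\min\{J,p\}/8$ when $J,p\ge C_A$. ∎

## D Proof of Theorem 3.3

Part (b) is a counting consequence of Theorem 3.2(b). For $T\ge p$ there are $2^{O(T\log T)}$ circuits of size $T$, and together they form a deterministic $(J,O(T\log T))$-scheme. We turn to (a).

Pad $p$ to a power of two that is at least $2$. Define
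$$\phi_q=1,\qquad\phi_{j-1}(x)=1\oplus\sqrt{2\gamma/j}\;\big(x\otimes\phi_j(x)\big),\qquad\phi(x)=e^{-\gamma\|x\|^2}\phi_0(x).$$
The kernel $k_q(x,y)=\phi(x)^T\phi(y)$ is obtained from $k$ by truncating the series of $e^{2\gamma x^Ty}$ at degree $q$.

Choose $q=O(\log2T)$ so that $|k-k_q|\le T^{-\alpha}$ on the ball and $\phi$ has at least $T$ coordinates. The logarithm of its dimension is $\tilde O(1)$. Since $k-k_q$ is positive semidefinite, the eigenvalues of $k_q$ are also at most $i^{-\alpha}$. It suffices to approximate $k_q$.

The following sketch is a sequential variant of the construction of Ahle et al. [2]. We include a proof to obtain the running time we need.

**Lemma D.1.** Let $\theta\le1/2$ and $d/\theta^2\le4T$. There is a random matrix $\Pi$ with at most $\ell d/\theta^2$ rows such that $\Pi\phi(x)$ takes $\tilde O(p+d/\theta^2)$ operations to compute. For any fixed orthonormal basis, $\Pi$ is a $(d,\theta)$-sketch with probability at least $1-1/(100T)$.

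*Proof.* Let $S$ have $m$ rows $h^T/\sqrt m$, where the vectors $h^T$ are independent uniformly chosen rows of $H_1D_1\otimes H_2D_2$. Here $H_1,H_2$ are $\pm1$ Hadamard matrices, $D_1,D_2$ are diagonal matrices of random signs, and inputs are padded with zeros. Computing $S(x\otimes y)$ takes two fast Hadamard transforms and $m$ products.

With independent copies $S_j$, set $y_q=1$ and $y_{j-1}=1\oplus\sqrt{2\gamma/j}\,S_j(x\otimes y_j)$. Unrolling the recursion gives $e^{-\gamma\|x\|^2}y_0=\Pi\phi(x)$, where $\Pi$ is a product of $q$ independent factors. Each factor is a direct sum of identity blocks and copies of a single $S_j$.

Consider one factor, and a matrix $W$ with $d'\le2d$ orthonormal columns. Let $W_0$ collect the rows on which the factor acts as the identity, and let $W_1,W_2,\dots$ be the other row blocks. After the factor is applied, the Gram matrix is the average of $m$ matrices
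$$A_h=W_0^TW_0+\sum_{i\ge1}W_i^Thh^TW_i.$$
Given the signs, these are independent and positive semidefinite with mean $I$.

For a fixed row index, $\operatorname{tr}A_h$ is the squared norm of a vector-valued polynomial of degree two in the signs, and it has mean $d'$. Such polynomials satisfy $\|P\|_{L^u}\le(u-1)\|P\|_{L^2}$ for $u\ge2$, by hypercontractivity [12] and Minkowski's inequality. A union bound over the $O(pm)$ row indices shows that, with probability at least $1-\zeta$, all $A_h$ have norm at most $\beta=Cd\log^2(pm/\zeta)$.

By the matrix Chernoff bound [17], the average is then within $\theta'=\theta/(2q)$ of $I$, except with probability $2d'\exp(-m\theta'^2/(3\beta))$.

Apply this to the $q$ factors in turn, each time conditioning on the earlier ones. Squared norms in the original subspace are preserved up to a factor $1\pm\theta$. Finally, take a union bound over the subspaces spanned by two coordinate groups. The logarithm of their number is $\tilde O(1)$, so $m=\tilde O(d/\theta^2)$ suffices. ∎

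If $J<32\ell$, the zero map has error at most $1=\tilde O(\Phi)$. Otherwise run Algorithm 1. With probability at least $0.9$, all its sketches have the stated properties, and we assume that they do. Note that $\theta\le1/4$ and that the output has at most $J/2+s\le J$ coordinates.

*Block estimates.* We use a block decomposition as in [5]. Let $\Gamma_b=\operatorname{diag}(\max\{a,b\}^{-\alpha})_a$, which agrees with $\Lambda$ on the coordinates $a\ge b$. Over groups of size $d$, the largest entries of $\Gamma_b$ sum to at most
$$b^{-\alpha}+\operatorname{tr}(\Gamma_b)/d\le Cb^{-\alpha}\max\{1,b/d\}.$$
Suppose every $d\times d$ block of a matrix $E$ has norm at most $u$, and let $E_{1\bullet}$ denote its first $d$ rows. Summing over blocks gives
$$\|E_{1\bullet}\Gamma_b^{1/2}\|^2\le Cu^2b^{-\alpha}\max\{1,b/d\},\qquad\|\Gamma_d^{1/2}E\,\Gamma_d^{1/2}\|_F\le Cu\,d^{1/2-\alpha}.\tag{9}$$

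*The exact correction.* We have $R=2\theta I-(1-2\theta)(\Pi^T\Pi-I)$. Thus $R_{11}\succeq\theta I$, and every $s\times s$ block of $R$ has norm at most $3\theta$. Since $F=U^{-T}R_{1\bullet}$, (9) gives
$$\|F\Gamma_b^{1/2}\|^2\le C\theta\,b^{-\alpha}\max\{1,b/s\}\qquad(b\ge1).\tag{10}$$
The first $s$ rows and columns of $R-F^TF$ vanish, and $F$ has rank $s$. Therefore
$$\|R-F^TF\|_\Lambda\le\|\Gamma_s^{1/2}R\,\Gamma_s^{1/2}\|_F+\sqrt s\,\|F\Gamma_s^{1/2}\|^2\le C\theta s^{1/2-\alpha}.\tag{11}$$

*The approximate correction.* Fix $t$, and let $b=s^2/t\ge s$. For a row vector $v=(v_1,v_2)$ split after coordinate $b$,
$$v(I-Q_b)=(0,\;v_2-v_1G_{11}^{-1}G_{12}).$$
We have $\|G_{11}^{-1}\|\le2$. Applying (9) to $G-I$ with $d=b$ yields
$$\|v(I-Q_b)\Lambda^{1/2}\|\le C\|v\,\Gamma_b^{1/2}\|.$$
Put $\tilde F_t=F_tQ_b$. By (10),
$$\|(F_t-\tilde F_t)\Lambda^{1/2}\|^2\le C\theta\,b^{1-\alpha}/s\le C\theta\,t^{-\alpha}.$$

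Since $U$ is upper triangular, $F_t$ vanishes on the coordinates below $t$. So (10) also gives
$$\|F_t\Lambda^{1/2}\|^2=\|F_t\Gamma_t^{1/2}\|^2\le C\theta\,t^{-\alpha}.$$
Both $F_t$ and $\tilde F_t$ have at most $t$ rows, and $tb=s^2$. Hence
$$\|F_t^TF_t-\tilde F_t^T\tilde F_t\|_\Lambda\le C\sqrt t\,\sqrt{\theta t^{-\alpha}}\,\sqrt{\theta b^{1-\alpha}/s}=C\theta s^{1/2-\alpha}.\tag{12}$$

The error matrix of the returned map is $R-\sum_t\tilde F_t^T\tilde F_t$. By (1), (11) and (12), its error relative to $k_q$ is at most
$$C\theta^2s^{1-2\alpha}\log^2(2s)=\tilde O\Big(\frac{s^{2-2\alpha}}J\Big)=\tilde O\Big(\frac{T^{1-\alpha}}J+J^{1-2\alpha}\Big).$$

*Cost.* Let $V_b$ be the first $b$ columns of $\Pi_b$ in the eigenbasis, and let $F_{t,\le b}$ be the first $b$ columns of $F_t$. Then
$$\tilde F_t\phi(x)=\big[F_{t,\le b}\,G_{11}^{-1}V_b^T\big]\,\Pi_b\phi(x).$$
The bracketed matrix has $\tilde O(tb)=\tilde O(T)$ entries. There are $O(\log2T)$ values of $t$, so one evaluation takes $\tilde O(p+T)$ arithmetic operations.

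By (10), the stored coefficients are polynomially bounded in $T$. All intermediate values, and the amplification of rounding errors, are at most $(2pT)^{O(q)}$. Fixed-point words of $\tilde O(1)$ bits therefore suffice, which gives a Boolean circuit of size $\tilde O(p+T)$.

For a finite dataset, the eigenvectors with positive eigenvalue are linear combinations of the $\phi(x_i)$. Their coefficients come from diagonalizing the $N\times N$ matrix of $k_q$, and their sketches are the same combinations of the sketched datapoints. If there are fewer than $T$ such eigenvectors, restrict all matrices to their span, which preserves every bound above. The bracketed matrices involve only the sketches of the first $s^2\le T$ eigenvectors, so they can be computed in $\operatorname{poly}(N,p,T)$ time. ∎

## References

[1] R. Agrawal, T. Campbell, J. H. Huggins, and T. Broderick. Data-dependent compression of random features for large-scale kernel approximation. *AISTATS*, 2019. arXiv:1810.04249.

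[2] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

[3] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[4] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[5] M. Cohen, J. Nelson, and D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[6] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[7] M. Fredman and J. Komlós. On the size of separating systems and families of perfect hash functions. *SIAM Journal on Algebraic and Discrete Methods*, 1984.

[8] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[9] Q. Le, T. Sarlós, and A. Smola. Fastfood: approximating kernel expansions in loglinear time. *ICML*, 2013.

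[10] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

[11] C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 1993.

[14] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[15] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[16] S. Si, C.-J. Hsieh, and I. Dhillon. Computationally efficient Nyström approximation using fast transforms. *ICML*, 2016.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[18] R. Venkataramanan, A. Joseph, and S. Tatikonda. Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Transactions on Information Theory*, 2014.

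[19] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 1968.

[20] C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2001.

[21] D. Woodruff and A. Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. *ICML*, 2020.

[22] F. Yu, S. Kumar, H. Rowley, and S.-F. Chang. Compact nonlinear maps and circulant extensions. arXiv:1503.03893, 2015.

[23] J. Zhang, A. May, T. Dao, and C. Ré. Low-precision random Fourier features for memory-constrained kernel approximation. *AISTATS*, 2019.
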